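# Convergence thresholds of a derivative free algorithm for monotone complementarity problems without bounded level sets

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C33, 90C56, 65K10

**Keywords:** Complementarity problem; NCP-function; Merit function; Derivative free algorithm; Global convergence

**Abstract.** Hu, Huang and Chen introduced a family of NCP-functions with parameters $\theta\in(0,1]$ and $p>1$, and proved that an associated derivative free algorithm converges for strongly monotone problems. Its line search shrinks the step length by a factor $\rho$ and a correction of the direction by a factor $\gamma$. We study this algorithm for mappings that are only monotone and globally Lipschitz, so that the level sets of the merit function may be unbounded. We prove that it drives the merit function to zero on every strictly feasible problem of this kind if and only if $\gamma>\rho$. When only feasibility is assumed, the choice of NCP-function becomes decisive. Provided $\gamma^{\min\{p,2\}}\ge\rho$, the algorithm succeeds on every such problem if and only if $\theta<1$ or $p\le2$. For $\theta=1$ and $p>2$, no choice of line search parameters achieves this. All counterexamples have four variables.

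## 1. Introduction

Given $F:\Re^n\to\Re^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

It is *feasible* if $F(\bar x)\ge0$ for some $\bar x\ge0$, and *strictly feasible* if $F(\bar x)>0$ for some $\bar x\ge0$. A common approach to (1.1) is to minimize a merit function built from an NCP-function. Extending constructions in [4,9], Hu, Huang and Chen [7] proposed

$$\phi(a,b):=\eta(a,b)-a-b,\qquad \eta(a,b):=\big(\theta|a|^p+\theta|b|^p+(1-\theta)|a-b|^p\big)^{1/p},$$

where $\theta\in(0,1]$ and $p>1$, together with

$$\psi:=\tfrac12\phi^2,\qquad \Psi(x):=\sum_{i=1}^n\psi(x_i,F_i(x)).$$

The Fischer–Burmeister function is the case $\theta=1$, $p=2$. Their algorithm, recalled in Section 3, tries the steps $-\rho^\ell(\nabla_b\psi+\gamma^\ell\nabla_a\psi)$ for $\ell=0,1,\dots$, with arbitrary $\rho,\gamma\in(0,1)$. They proved its convergence for strongly monotone $F$.

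Descent methods of this kind go back to Geiger and Kanzow [6] and Jiang [8]. The double backtracking is due to Yamada, Yamashita and Fukushima [15]. For monotone $F$, the known theorems say that accumulation points are solutions, and accumulation points are obtained from bounded level sets. This requires either a further assumption, such as strong monotonicity or an $R_0$ property [4,6,7,13], or a penalized merit function together with a condition such as strict feasibility [2,3,15]. The level sets of $\Psi$ itself can be unbounded for a strictly feasible monotone linear problem. Moreover, the properties established in [7] do not distinguish $\theta<1$ from $\theta=1$. This suggests two questions.

*Does the algorithm of [7], without any modification, solve monotone problems whose level sets are unbounded? Does the parameter $\theta$ change the class of problems that it solves?*

We say that the algorithm *succeeds* on a problem if, from every starting point, it stops at a solution or generates a sequence with $\Psi(x^k)\to0$. The answers involve the exponent

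$$r:=\begin{cases}p,&\theta=1,\\ \min\{p,2\},&\theta<1,\end{cases} \tag{1.2}$$

which is the order of contact between the unit circle of $\eta$ and its tangent at $(1,0)$. For monotone and globally Lipschitz $F$ we prove the following.

1. The algorithm succeeds on all strictly feasible problems if and only if $\gamma>\rho$.
2. It succeeds on all feasible problems if $r\le2$ and $\gamma^r\ge\rho$. If $r>2$, it fails on some feasible problem whatever the line search parameters are.
3. If $\gamma^{3r}<\rho^{r+2}$, it fails on a solvable linear problem with a skew-symmetric matrix.

For instance, take the values $\rho=0.6$ and $\gamma=0.8$ used in [7]. With any $\theta<1$ and any $p$, the algorithm succeeds on all feasible problems. With $\theta=1$ and $p\ge7$, it fails on a solvable linear problem.

The positive results are, to our knowledge, new even for the Fischer–Burmeister function. The second does not require a solution to exist, and a feasible monotone NCP need not have one [12]. Extragradient and hybrid proximal methods [10,14] handle solvable monotone problems by decreasing the distance to a solution. The present algorithm does not control that distance, and our proof uses instead the information carried by the last *rejected* trial step.

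Section 2 contains estimates for the NCP-function, and Section 3 analyzes the line search. Convergence is proved in Section 4. Section 5 gives the counterexamples, and Section 6 lists what remains open.

We write $\|\cdot\|$ for the Euclidean norm and $z_+:=\max\{z,0\}$. Subscripts $a,b$ on functions denote partial derivatives. The letters $c,C$ denote positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. Finally,

$$q:=\min\{p,2\}=\min\{r,2\},\qquad \lambda:=(2-\theta)^2\ge1.$$

## 2. Properties of the NCP-function

For $(a,b)\in\Re^2$, let $m:=\min\{a,b\}$ and $N:=\max\{|a|,|b|\}$. Divide the plane into

$$\Gamma_a:=\{a>2|b|\},\qquad \Gamma_b:=\{b>2|a|\},\qquad \Gamma_0:=\Re^2\setminus(\Gamma_a\cup\Gamma_b).$$

On $\Gamma_0$ we have $N\le2|m|$.

By [7, Section 2], $\phi$ vanishes exactly on the boundary of $\Re^2_+$ and is $C^1$ away from the origin, and $\psi$ is $C^1$. Since $\phi(1,1)<0<\phi(-1,-1)$, the sign of $\phi$ is opposite to that of $m$. The norm $\eta$ is strictly convex, and $\eta(1,0)=\eta(0,1)=1$. Hence $\phi_a\le0$ with equality only on the positive $a$-axis, and symmetrically for $\phi_b$.

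Where $ab(a-b)\ne0$, differentiation gives

$$\nabla^2\phi=K\begin{pmatrix}b^2&-ab\\-ab&a^2\end{pmatrix},\quad K:=\frac{p-1}{\eta^{2p-1}}\Big[\theta^2|ab|^{p-2}+\theta(1-\theta)|a-b|^{p-2}\big(|a|^{p-2}+|b|^{p-2}\big)\Big]. \tag{2.1}$$

Bounds on second derivatives are understood off these three lines. They may be integrated along segments, because $\psi$ is $C^1$.

**Proposition 2.1.**

(i) *$|\phi|\asymp|m|$. Both $\psi_a$ and $\psi_b$ have the sign of $m$ and are $O(|m|)$. Moreover, $|\psi_a|\asymp|m|$ outside $\Gamma_a$, and $|\psi_b|\asymp|m|$ outside $\Gamma_b$.*

(ii) *On $\Gamma_a$, with $\epsilon:=|b|/a$,*
$$|\psi_a|\asymp|b|\epsilon^r,\quad \psi_b=\lambda b+O(|b|\epsilon^{r-1}),\quad \psi_{aa},\psi_{ab}=O(\epsilon^r),\quad \psi_{bb}=\lambda+O(\epsilon^{r-1}).$$
*The symmetric statements hold on $\Gamma_b$.*

(iii) *$\psi_a\psi_b\asymp|m|^{r+2}N^{-r}$ away from the origin.*

**Proof.** On $\Gamma_a$, formula (2.1) gives $K\asymp a^{-3}\epsilon^{r-2}$. At $b=0$ we have $\phi=\phi_a=0$ and $\phi_b=-(2-\theta)$. Integration in $b$ yields

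$$-\phi_a\asymp\epsilon^r,\qquad \phi_b=-(2-\theta)+O(\epsilon^{r-1}),\qquad \phi=-(2-\theta)b+O(|b|\epsilon^{r-1}).$$

By homogeneity and compactness, $-\phi_b\asymp1$ outside $\Gamma_b$, $-\phi_a\asymp1$ outside $\Gamma_a$, and $|\phi|\asymp N$ on $\Gamma_0$. All assertions now follow from $\nabla\psi=\phi\nabla\phi$ and $\nabla^2\psi=\nabla\phi\nabla\phi^T+\phi\nabla^2\phi$. □

For $p<2$ the gradient of $\psi$ is not Lipschitz [7, Remark 2.1], so the next estimate needs extra terms. Put $\Gamma_*:=\{a<0,\ |b|<2|a|\}$ if $p<2$, and $\Gamma_*:=\emptyset$ otherwise. In the rest of this section, constants may depend on a given number $C_0$.

**Proposition 2.2.** *Let $0<t\le1$, $|m|\le C_0$, $|h|\le C_0t|m|$ and $|\Delta|\le C_0t$. Then, with $\psi$ and its derivatives on the right evaluated at $(a,b)$,*

$$\psi(a+h,b+\Delta)\le\psi+\psi_ah+\psi_b\Delta+C\big(t^2+t^q\psi_a\psi_b+t^q|a|^{2-q}1_{\Gamma_*}(a,b)\big).$$

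**Proof.** For $p\ge2$ the Hessian of $\psi$ is bounded, so let $p<2$. If $N\le C_1t$, every term is $O(t^2)$ by homogeneity. Taking $C_1$ large, we may therefore assume that the segment from $(a,b)$ to $(a+h,b+\Delta)$ has length at most $N/10$.

The Hessian is bounded on $\Gamma_a\cup\Gamma_b$, and it is bounded above wherever $\phi\le0$. By (2.1), it can thus be unbounded above only near the rays through $(0,-1)$, $(-1,0)$ and $(-1,-1)$.

*Case 1: $b<-2|a|$.* By continuity we may assume $h\ne0$. By (2.1), the second derivative along the segment is at most $C(N/|a+\tau h|)^{2-p}h^2+Ct^2$ for $\tau\in[0,1]$. Since $\int_0^1|a+\tau h|^{p-2}d\tau\le C|h|^{p-2}$, the remainder is at most

$$CN^{2-p}|h|^p+Ct^2\le Ct^pN^2+Ct^2.$$

In this region $N^2\asymp\psi_a\psi_b$.

*Case 2: $(a,b)\in\Gamma_*$.* The gradient is homogeneous of degree one and locally $(p-1)$-Hölder away from the origin. So the remainder is at most $CN^{2-p}t^p$, and $N\le2|a|$.

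*Case 3: all other points.* The segment keeps a fixed angular distance from the three rays, and the remainder is at most $Ct^2$. □

We shall use two auxiliary functions:

$$w(a,b):=a(b-a)_+,\qquad \omega(a,b):=\int_0^b(\psi_a+\psi_b)(a,\beta)\,d\beta\quad(a\ge0).$$

Proposition 2.1(i) gives $0\le\omega(a,b)\le Cb^2$. In the next two propositions,

$$u:=\psi_a(a,b),\quad v:=\psi_b(a,b),\quad h:=-t(v+su),\quad 0<t\le s\le1,\quad |m|\le C_0,\quad |\Delta|\le C_0t.$$

**Proposition 2.3.** *Let $R\ge1$, $N\le C_0R$ and $E:=|u|^{1/q}|v|^{1-1/q}$. Then*

$$\lambda\big[w(a+h,b+\Delta)-w(a,b)\big]\le u\Delta-\lambda^2ts\,w(a,b)+Ct\big(E+sR^{2-q}\big).$$

**Proof.** The increment of $w$ equals

$$h(b-a)_++a\vartheta(\Delta-h)+O(t^2)$$

for some $\vartheta\in[0,1]$. Here $\vartheta=1$ if $b-a\ge|\Delta-h|$, and $\vartheta=0$ if $a-b\ge|\Delta-h|$. Terms of order $t^2$ are admissible, because $t\le sR^{2-q}$.

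On $\Gamma_0$ we have $E\asymp N\le C$. So the increment, $u\Delta$ and $tsw$ are all $O(tE+t^2)$.

On $\Gamma_a$ we have $w=0$ and $|u|\le CE$. Also $\vartheta=0$ unless $a=O(t)$. So the increment is $O(t^2)$, and $u\Delta=O(tE)$.

On $\Gamma_b$ we have $\vartheta=1$ unless $a=O(t)$. So the increment is $h(b-a)+a\Delta-ah+O(t^2)$. Since $r(1-1/q)\le r-1$, Proposition 2.1(ii) gives $|a|^rb^{1-r}\le CE$. Consequently,

$$|u-\lambda a|\le CE,\qquad |v|b\le CE,\qquad |u-\lambda a|\,b\le C|a|^qb^{2-q}\le CR^{2-q}.$$

It follows that

$$h(b-a)=-\lambda tsw+O(tE+tsR^{2-q}),\qquad \lambda a\Delta=u\Delta+O(tE),\qquad ah=O(tE+ts).$$

These three relations give the claim. □

**Proposition 2.4.** *If $a\ge0$ and $t$ is sufficiently small, then $a+h\ge a/2$ and*

$$\omega(a+h,b+\Delta)-\omega(a,b)\le(u+v)\Delta+Ct(uv+su^2+t).$$

**Proof.** If $h<0$, then $0<m\le a$ and $|h|\le Cta$. This proves the first claim.

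Let $g:=\psi_a+\psi_b$. By (2.1),

$$g_a=\phi_a(\phi_a+\phi_b)+\phi Kb(b-a),\qquad g_b=\phi_b(\phi_a+\phi_b)+\phi Ka(a-b).$$

On $\Gamma_0\cap\{a>0\}$ we have $|b|\asymp N$. There $g_b$ is bounded, while $g_a$ is bounded for $b>0$ and nonnegative for $b<0$. Together with Proposition 2.1(ii), this shows that for $\alpha>0$ and some constant $C_2$,

$$|g_b(\alpha,\beta)|\le C,\qquad -g_a(\alpha,\beta)\le C\min\{1,(|\beta|/\alpha)^r\},\qquad g_a(\alpha,\beta)\ge0\ \text{ if }\beta\ge C_2\alpha. \tag{2.2}$$

Put $b':=b+\Delta$. The first bound gives $\omega(a,b')-\omega(a,b)\le(u+v)\Delta+Ct^2$. It remains to estimate

$$D:=\omega(a+h,b')-\omega(a,b').$$

If $|b|\le|\Delta|$, then $D\le Cb'^2\le Ct^2$. Otherwise $|b'|\le2|b|$ and $hb'\le0$. Then $D$ is the integral of $-g_a$ over the rectangle with opposite corners $(a,0)$ and $(a+h,b')$.

On $\Gamma_a$, (2.2) gives $D\le C|h||b|(|b|/a)^r\le C|hu|$. Outside $\Gamma_a$, only the part of the rectangle with $|\beta|\le C|m|$ can contribute positively. Indeed, $m=b$ if $b<0$, and the last statement of (2.2) applies if $b>0$. So again $D\le C|h||m|\le C|hu|$. Finally, $|hu|=t(uv+su^2)$. □

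## 3. Properties of the line search

From now on, $F$ is monotone and Lipschitz on $\Re^n$ with constant $L>0$. Differentiability is not needed. Let $u(x)$, $v(x)$ and $m(x)$ be the vectors with components

$$\psi_a(x_i,F_i(x)),\qquad \psi_b(x_i,F_i(x)),\qquad \min\{x_i,F_i(x)\},$$

and let $A(x):=u(x)^Tv(x)$. By Proposition 2.1, $\Psi\asymp\|m\|^2$, and $A>0$ except at solutions.

**Algorithm 3.1** ([7, Algorithm 4.1]).

*Step 0.* Fix $\sigma,\rho,\gamma\in(0,1)$ and $x^0\in\Re^n$, and let $k:=0$.

*Step 1.* Stop if $\Psi(x^k)=0$.

*Step 2.* Among the pairs $(t,s)=(\rho^\ell,\gamma^\ell)$, $\ell=0,1,\dots$, let $(t_k,s_k)$ be the first for which
$$\Psi\big(x^k-t(v(x^k)+su(x^k))\big)\le(1-\sigma t^2)\Psi(x^k). \tag{3.1}$$

*Step 3.* Let $x^{k+1}:=x^k-t_k(v(x^k)+s_ku(x^k))$, increase $k$ by one, and return to Step 1.

Thus $s_k=t_k^\kappa$ with $\kappa:=\log\gamma/\log\rho$, and $\gamma>\rho$ means $\kappa<1$.

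For a trial direction $d=-(v+su)$, monotonicity gives $d^T(F(x+td)-F(x))\ge0$. Hence, uniformly on bounded sets,

$$\Psi(x+td)\le\Psi(x)-tA(x)+o(t)\qquad(\ell\to\infty). \tag{3.2}$$

In particular, Step 2 terminates.

We call an infinite run *failing* if $\inf_k\Psi(x^k)>0$. In Sections 3 and 4, constants may depend on the run. We drop the index $k$ when no confusion can arise, and write

$$h:=x^{k+1}-x^k,\quad \Delta:=F(x^{k+1})-F(x^k),\quad T_k:=2+\sum_{j<k}t_j,\quad R_k:=1+\max_{j\le k}\|x^j\|.$$

Since $\Psi$ decreases, $m,u,v$ are bounded and $h,\Delta=O(t)$.

An index $k$ is *exceptional* if, for some $i$,

$$(x_i^k,F_i(x^k))\in\Gamma_*\qquad\text{and}\qquad |x_i^k|^{2-q}>T_k^{-2}.$$

Otherwise it is *regular*. Let $\Theta_k$ be the sum of $t_j$ over the exceptional indices $j\le k$. For $p\ge2$, all indices are regular.

**Proposition 3.1.** *A failing run has the following properties.*

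(i) *$\sum t_k^2<\infty$, $A_k\ge cR_k^{-r}$, $R_k\le CT_k$, and $R_k\to\infty$.*

(ii) *The set $J:=\{i:x_i^k<0\}$ is eventually constant. From then on, $\xi_k:=\sum_{i\in J}|x_i^k|$ is nonincreasing, and*
$$\sum_kt_k\Big(s_k\xi_k+\sum_{i\in J}|v_i^k|\Big)<\infty.$$

(iii) *$\Theta_k\le C\log T_k$.*

**Proof.** (i) The first three claims follow from (3.1), Proposition 2.1(iii) and $h=O(t)$, respectively. If $R_k$ were bounded, then $A_k\ge c$. By (3.2), $t_k$ would be bounded away from zero, which contradicts the first claim.

(ii) Since $t_k\to0$, a nonnegative component eventually stays nonnegative, as in the first line of the proof of Proposition 2.4. So $J$ stabilizes. For $i\in J$, the component $x_i^k$ increases by $t(|v_i|+s|u_i|)$ and stays negative. These increments are therefore summable. Also $|u_i|\ge c|m_i|\ge c|x_i|$.

(iii) Suppose that a large index $j$ is exceptional because of the component $i$. Then $i\in J$ and $|v_i|\ge c|x_i|$, so $|x_i^{j+1}|\le(1-ct_j)|x_i^j|$. Let $\tau$ be the sum of the step lengths of all such $j\le k$. At the last of them,

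$$T_k^{-2/(2-p)}<|x_i^j|\le Ce^{-c\tau}.$$

Hence $\tau\le C\log T_k$. Now sum over $i$. □

The following lemma says that $F$ is almost affine along a segment on which the monotonicity inequality is almost tight. It is a consequence of the transportation formula of [1], and we include the short proof.

**Lemma 3.1.** *For $x,x'\in\Re^n$ and $x_\rho:=(1-\rho)x+\rho x'$,*

$$\|(1-\rho)F(x)+\rho F(x')-F(x_\rho)\|^2\le L\,(x'-x)^T(F(x')-F(x)).$$

**Proof.** Let $f:=(1-\rho)F(x)+\rho F(x')$ and $G:=(x'-x)^T(F(x')-F(x))$. Average the monotonicity inequalities for the pairs $(x,z)$ and $(x',z)$ with weights $1-\rho$ and $\rho$. This gives

$$(f-F(z))^T(z-x_\rho)\le\rho(1-\rho)G\le G/4.$$

For $z=x_\rho+(f-F(x_\rho))/(2L)$, the left side is at least $\|f-F(x_\rho)\|^2/(4L)$. □

**Proposition 3.2.** *In a failing run, every sufficiently large regular index satisfies*

$$u^T\Delta\le-\frac t2\|u\|^2-\frac{\gamma tA}{2s}+C\frac{t^2}{s}. \tag{3.3}$$

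**Proof.** Since $t_k\to0$, the pair $(t',s'):=(t/\rho,s/\gamma)$ was tried and rejected. Put

$$d':=-(v+s'u),\qquad \Delta':=F(x+t'd')-F(x),\qquad \nu:=d'^T\Delta'/t'\ge0.$$

If $(x_i,F_i(x))\in\Gamma_*$, then $r=p<2$. Regularity and Proposition 3.1(i) then give $|x_i|^{2-q}\le T^{-2}\le CA$. So the rejection and Proposition 2.2 yield

$$-\sigma t'^2\Psi(x)<t'u^Td'+v^T\Delta'+Ct^2+Ct^qA.$$

Here $u^Td'=-A-s'\|u\|^2$ and $v^T\Delta'=-t'\nu-s'u^T\Delta'$. Also $Ct^q\le t'/2$ for large $k$. Therefore

$$\frac{u^T\Delta'}{t'}\le-\|u\|^2-\frac{A}{2s'}-\frac{\nu}{s'}+C\frac ts. \tag{3.4}$$

Apply Lemma 3.1 with $x'=x+t'd'$, and note that $\|x^{k+1}-(x+td')\|\le ts'\|u\|$. We obtain

$$\|\Delta/t-\Delta'/t'\|\le\sqrt{L\nu}/\rho+Ls'\|u\|.$$

Hence $u^T(\Delta/t-\Delta'/t')\le\nu/s'+Cs'\|u\|^2$. Adding this to (3.4) and using $s'\to0$ proves (3.3). □

## 4. Global convergence of the derivative free algorithm

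We consider two sets of assumptions.

**(A)** The NCP is strictly feasible, and $\gamma>\rho$.

**(B)** The NCP is feasible, $r\le2$, and $\gamma^r\ge\rho$.

Note that (B) also implies $\gamma>\rho$. We show first that a failing run cannot escape quickly, and then that it cannot escape slowly.

Let $\bar x$ be a feasible point, strictly feasible under (A), and let $\delta:=\min_iF_i(\bar x)\ge0$. On any level set of $\Psi$, both $x$ and $F(x)$ are bounded below. Monotonicity therefore gives the standard estimate

$$x^TF(x)\ge F(\bar x)^Tx+\bar x^TF(x)-\bar x^TF(\bar x)\ge\delta\|x\|-C. \tag{4.1}$$

**Proposition 4.1.** *Under (A) or (B), a failing run satisfies $R_k^r\le CT_k$.*

**Proof.** Let

$$W:=\sum_iw(x_i,F_i(x))=m^T(F(x)-m).$$

A nonzero term has $x_i=m_i$ and lies outside $\Gamma_a$. Hence

$$|W|\le C\|u\|R. \tag{4.2}$$

*Step 1: $W$ controls the outward motion.* By Proposition 2.1,

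$$x_iu_i=O(1),\qquad x_iv_i=\lambda m_i(x_i-m_i)+O(R^{2-q}).$$

On $\Gamma_a$ this follows from part (ii), and elsewhere from $|x_i|\le2|m_i|$. Also $x^TF(x)=m^T(x-m)+W+\|m\|^2$. With (4.1) we get

$$\tfrac12\|x^{k+1}\|^2-\tfrac12\|x^k\|^2\le t\big(\lambda W-\lambda\delta\|x^k\|+CR^{2-q}\big). \tag{4.3}$$

*Step 2: the change of $W$.* Summing Proposition 2.3 over the components gives

$$\lambda(W_{k+1}-W_k)\le u^T\Delta-\lambda^2tsW+Ct\big(A^{1-1/q}\|u\|^{2/q-1}+sR^{2-q}\big). \tag{4.4}$$

We have the factorization

$$A^{1-1/q}\|u\|^{2/q-1}=(A/s)^{1-1/q}\,(\|u\|^2)^{1/q-1/2}\,(s^{2-2/q})^{1/2},$$

in which the three exponents sum to one. Young's inequality and (3.3) show that, for large regular $k$,

$$\frac{\lambda(W_{k+1}-W_k)}{t}\le-\frac{\|u\|^2}4-\frac{\gamma A}{4s}-\lambda^2sW+C\Big(\frac ts+s^{2-2/q}+sR^{2-q}\Big). \tag{4.5}$$

*Step 3: a barrier for $W$.* Define $B_k:=\delta R_k/4$ under (A), and $B_k:=\Lambda R_k^{2-q}$ under (B), where $\Lambda$ is a large constant. We claim that the right side of (4.5) is nonpositive when $W_k\ge B_k$ and $k$ is large.

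Under (A), (4.2) gives $\|u\|\ge c$, whereas $t/s+s^{2-2/q}\to0$. The term $\lambda^2sW$ dominates $CsR^{2-q}$, because $R\to\infty$ and $q>1$.

Under (B), we have $r=q$ and $t\le s^q$. By Young's inequality, for every $\varepsilon>0$,

$$\frac ts\le s^{q-1}=\Big(\frac{R^{-q}}s\Big)^{1-q/2}(sR^{2-q})^{q/2}\le\varepsilon\frac{R^{-q}}s+C_\varepsilon sR^{2-q},$$

and

$$s^{2-2/q}=(sR^{2-q})^{2-2/q}(R^{2-2q})^{2/q-1}\le sR^{2-q}+R^{2-2q}.$$

On the other hand, $A\ge cR^{-q}$ and $sW\ge\Lambda sR^{2-q}$, and (4.2) gives $\|u\|^2\ge c\Lambda^2R^{2-2q}$. Choosing first $\varepsilon$ small and then $\Lambda$ large proves the claim.

For every large $k$, regular or not, (4.4) also gives

$$W_{k+1}\le(1-\lambda ts)W_k+Ct(1+sR^{2-q}).$$

Thus $W_k<B_k$ implies $W_{k+1}\le2B_k$, and $W_k\ge B_k$ implies $W_{k+1}\le W_k+Ct_k$. By the claim, the latter increase can occur only at exceptional indices. Since $B_k$ is nondecreasing,

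$$W_k\le2B_k+C(1+\Theta_k). \tag{4.6}$$

*Step 4: conclusion.* Under (A), consider a large $k$ with $R_{k+1}>R_k$. The left side of (4.3) is then positive, and $\|x^k\|\ge R_k-C$. By (4.6),

$$\delta R_k/2\le C(R_k^{2-q}+\log T_k),$$

so $R_k\le C\log T_k$. As $R_{k+1}\le R_k+C$, a bound of this form holds for all $k$, and the result follows.

Under (B), summing (4.3) gives $R_k^2\le CT_k(R_k^{2-q}+\Theta_k)$. If $q=2$, then $\Theta_k=0$. If $q<2$, then $\Theta_k\le C\log T_k\le CT_k^{2/q-1}$. In both cases $R_k^q\le CT_k$. □

**Proposition 4.2.** *If $\gamma>\rho$, no failing run satisfies $R_k^r\le CT_k$.*

**Proof.** Suppose that one does. Then $A_k\ge c/T_k$. For large $k$, put

$$\Omega_k:=\sum_{i\notin J}\omega(x_i^k,F_i(x^k))\ge0.$$

For $i\in J$ we have $|m_i|\le|x_i|+C|v_i|$, since $m_i\ne x_i$ forces the pair into $\Gamma_0$. Proposition 2.4 therefore gives

$$\Omega_{k+1}-\Omega_k\le(u+v)^T\Delta+Ct\Big(A+s\|u\|^2+t+\xi+\sum_{i\in J}|v_i|\Big).$$

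The right side is always $O(t)$. Monotonicity gives $h^T\Delta\ge0$, that is, $(u+v)^T\Delta\le(1-s)u^T\Delta$. Using (3.3) and $s\to0$, we obtain for large regular $k$

$$\Omega_{k+1}-\Omega_k\le-\frac{c\,t}{sT}+C\frac{t^2}s+Ct\xi+Ct\sum_{i\in J}|v_i|. \tag{4.7}$$

The last term is summable by Proposition 3.1(ii).

Let $\mathcal K_j:=\{k:2^j\le T_k<2^{j+1}\}$, and let $\mathcal G_j$ be the set of its regular indices. By Proposition 3.1, for large $j$,

$$2^{j-1}\le\sum_{\mathcal G_j}t_k\le\sum_{\mathcal K_j}t_k\le2^{j+1}.$$

Define

$$I_j:=2^{-j}\sum_{\mathcal G_j}\frac{t_k}{s_k},\qquad P_j:=\sum_{\mathcal G_j}t_ks_k.$$

The Cauchy–Schwarz inequality gives $I_jP_j\ge2^{j-2}$. Hölder's inequality gives

$$P_j\le\Big(\sum_{\mathcal G_j}t_k^2\Big)^\kappa\Big(\sum_{\mathcal G_j}t_k\Big)^{1-\kappa}\le C2^{j(1-\kappa)}.$$

Hence $I_j\ge c2^{j\kappa}$.

The negative term in (4.7) contributes at most $-cI_j$ on $\mathcal K_j$. We compare the remaining terms with $I_j$. Since $\kappa<1$ and $\sum t_k^2<\infty$,

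$$\sum_{\mathcal K_j}\frac{t_k^2}{s_k}\le\Big(\sum_{\mathcal K_j}t_k^2\Big)^{1-\kappa}\Big(\sum_{\mathcal K_j}t_k\Big)^\kappa=o(I_j).$$

Since $\xi_k$ is nonincreasing and $\sum t_ks_k\xi_k<\infty$,

$$\sum_{\mathcal K_{j+1}}t_k\xi_k\le\frac{2^{j+2}}{P_j}\sum_{\mathcal G_j}t_ks_k\xi_k\le16I_j\sum_{\mathcal G_j}t_ks_k\xi_k=o(I_j).$$

The exceptional indices in $\mathcal K_j$ contribute $O(j)=o(I_j)$.

Summing over $j\le l$ and letting $l\to\infty$ shows that $\Omega_k$ is unbounded below. This contradicts $\Omega_k\ge0$. □

Propositions 4.1 and 4.2 exclude failing runs, which proves our main result.

**Theorem 4.1.** *Let $F$ be monotone and Lipschitz on $\Re^n$, and suppose that (A) or (B) holds. Then, for every $\sigma\in(0,1)$ and every $x^0\in\Re^n$, Algorithm 3.1 stops at a solution or generates a sequence with $\Psi(x^k)\to0$.*

**Corollary 4.1.** *In the setting of Theorem 4.1, let $\{x^k\}$ be infinite.*

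(i) *Under (A), the sequence is bounded and all its accumulation points solve (1.1).*

(ii) *If $F$ is affine, the distance from $x^k$ to the solution set tends to zero.*

**Proof.** We have $m(x^k)\to0$. Also

$$x^TF(x)=m^T(x+F(x))-\|m\|^2\le C\|m\|(1+\|x\|).$$

Comparison with (4.1) proves (i).

For (ii), a feasible monotone linear complementarity problem is solvable [5]. For any solvable linear complementarity problem, the distance to the solution set is at most a constant times $\|m(x)\|$ whenever $\|m(x)\|$ is small enough [11]. □

## 5. Counterexamples

Write $x=(a,y)\in\Re\times\Re^3$, and let $\mathbf 1:=(1,1,1)^T$. Define

$$Y:=\tfrac13\mathbf 1^Ty,\qquad My:=(y_2-y_3,\ y_3-y_1,\ y_1-y_2)^T.$$

The matrix $M$ is skew-symmetric, $M\mathbf 1=0$, and $\|My\|=\sqrt3\,\|y-Y\mathbf 1\|$. All three examples have the form

$$F(x)=\big(F_1(x),\ f(x)\big),\qquad f(x):=My-\delta(x)\mathbf 1.$$

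**Example 5.1.** Let $F_1:=3Y$ and $\delta:=a-\varepsilon$, where $\varepsilon>0$ is small. This is a linear problem with a skew-symmetric matrix. The origin is a solution, and $(\varepsilon/2,\mathbf 1)$ is strictly feasible.

**Example 5.2.** Let $F_1:=3Y$ and $\delta:=a$. The matrix is the same, and the origin is again a solution.

**Example 5.3.** Let $r>2$, and choose $\alpha>0$ with $1+3\alpha<r-1$. Let $\pi$ be a convex $C^2$ function on $\Re$, with bounded first and second derivatives, such that $\pi(Y)=Y^{-\alpha}$ for $Y\ge1$. Let $\chi$ satisfy $\chi'(z)=z_+^2/(1+z_+^2)$. Define

$$F(x):=\nabla_x\big[a+\chi(\pi(Y)-a)\big]+(0,My).$$

The function in brackets is convex and has a bounded Hessian. So $F$ is $C^1$, monotone and Lipschitz. The point $(1,\mathbf 1)$ is feasible. We have $F_1>0$ everywhere, and for $a=0$ and $Y\ge1$,

$$\delta=\frac{\alpha Y^{-1-\alpha}}{3(1+Y^{2\alpha})}. \tag{5.1}$$

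**Theorem 5.1.** *Let $\sigma,\rho,\gamma\in(0,1)$. In each of the following cases there is $x^0\ge0$ for which Algorithm 3.1 satisfies $\|m(x^k)\|\ge1$ for all $k$:*

(i) *Example 5.1 with $\varepsilon$ sufficiently small, if $\gamma\le\rho$;*

(ii) *Example 5.2, if $\gamma>\rho$ and $\gamma^{3r}<\rho^{r+2}$;*

(iii) *Example 5.3, if $r>2$.*

**Proof.** Start from $x^0=(a_0,y^0)$, where $y^0=Y_0\mathbf 1+(1,-1,0)^T$. Then $\|My^0\|^2=6$. In each case we fix an exponent $\mu\in(0,r-1)$, then a small $a_0\ge0$, and finally a large $Y_0$. The choices will make $\delta_0:=\delta(x^0)$ small and at least $Y_0^{-\mu}$.

The constants below do not depend on $a_0$ or $Y_0$. In particular, $\Psi(x^0)\le C$, so $\|m(x^k)\|\le C_1$ for some $C_1\ge3$. We prove by induction that $\delta_k$ is nonincreasing and that

$$Y_k\ge Y_0,\qquad 0\le a_k\le a_0,\qquad \delta_k\ge Y_k^{-\mu},\qquad 1\le\|My^k\|\le C_1. \tag{5.2}$$

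Assume this up to the index $k$.

*Estimates common to all cases.* The steps are bounded, so $y_i=Y_k+O(1)$ and $f_i=O(1)$ at both $x^k$ and $x^{k+1}$. The pairs $(y_i,f_i)$ therefore lie in $\Gamma_a$, and $f$ consists of the last three components of $m$. Since $My\perp\mathbf 1$, this gives $\|My^{k+1}\|\le\|f^{k+1}\|\le C_1$. It also shows that (5.2) implies $\|m(x^k)\|\ge1$.

Let $\hat u,\hat v,\hat h$ be the last three components of $u,v,h$. By Proposition 2.1(ii),

$$\hat u=O(Y^{-r}),\qquad \hat v=\lambda f+O(Y^{1-r}),\qquad \hat h=-t\big(\lambda f+O(Y^{1-r})\big).$$

Since $\delta\ge Y^{-\mu}$ and $\mu<r-1$, we get

$$Y_{k+1}-Y_k=t\big(\lambda\delta+O(Y^{1-r})\big)\ge\tfrac12tY^{-\mu}. \tag{5.3}$$

The same holds at all earlier indices, and comparison with an integral gives

$$\sum_{j\le k}t_jY_j^{-r}\le2\sum_{j\le k}Y_j^{\mu-r}(Y_{j+1}-Y_j)\le CY_0^{1+\mu-r}. \tag{5.4}$$

Now let

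$$Q:=\sum_{i=1}^3\psi(y_i,f_i)=\tfrac\lambda2\big(\|My\|^2+3\delta^2\big)+O(Y^{1-r}).$$

The increment of $f$ is $\hat\Delta=M\hat h+(\delta_k-\delta_{k+1})\mathbf 1$. Taylor's formula and Proposition 2.1(ii) give

$$Q_{k+1}-Q_k\ge\hat v^T\hat\Delta+\tfrac14\|\hat\Delta\|^2-CtY^{-r}.$$

We estimate the terms on the right as follows.

- By skew-symmetry, $\hat v^TM\hat h=-ts\,\hat v^TM\hat u=O(tY^{-r})$.
- We have $|\hat v^T\mathbf 1|\le C\delta$.
- Since $\|M^2y\|\ge\sqrt3$, we have $\|\hat\Delta\|\ge\|M\hat h\|\ge t$.

Therefore

$$Q_{k+1}-Q_k\ge\tfrac14t^2-CtY^{-r}-C\delta_k|\delta_k-\delta_{k+1}|. \tag{5.5}$$

It now suffices to verify

$$0\le a_{k+1}\le a_k,\qquad Y_{k+1}^{-\mu}\le\delta_{k+1}\le\delta_k. \tag{5.6}$$

Indeed, summing (5.5) and using (5.4) then gives $Q_{k+1}\ge Q_0-CY_0^{1+\mu-r}-C\delta_0^2$. This implies $\|My^{k+1}\|\ge1$ and completes the induction.

*Case (iii).* Take $a_0=0$ and $1+3\alpha<\mu<r-1$. Since $F_1>0$, the first components of $u$ and $v$ vanish, so $a$ stays zero. Then (5.6) follows from (5.1) and (5.3).

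*A step length bound for (i) and (ii).* The pair $(a,F_1)=(a,3Y)$ lies in $\Gamma_b$. Thus $0\le u_1\le Ca$ and $0\le v_1\le CaY^{-r}$, so

$$0\le a_k-a_{k+1}=\delta_k-\delta_{k+1}\le Cta(Y^{-r}+s). \tag{5.7}$$

By Taylor's formula and Proposition 2.1(ii), the increment of $\psi(a,F_1)$ is at least $-Ct(Y^{-r}+sa^2)$. Add this to (5.5), and use (5.7), $\delta\le a$ and $\Psi(x^{k+1})\le\Psi(x^k)$. The result is

$$t\le C(Y^{-r}+sa^2). \tag{5.8}$$

In particular $t$ is small, and $a_{k+1}\ge a_k/2$. Only the lower bound on $\delta_{k+1}$ remains to be checked.

*Case (i).* Take $\mu=(r-1)/2$ and $a_0=3\varepsilon$. Here $s\le t$, so (5.8) gives $s\le t\le CY^{-r}$ when $\varepsilon$ is small. By (5.7) and (5.4),

$$a_0-a_{k+1}\le CY_0^{1+\mu-r}\le\varepsilon.$$

Hence $\delta_{k+1}\ge\varepsilon\ge Y_0^{-\mu}\ge Y_{k+1}^{-\mu}$.

*Case (ii).* The hypothesis says that $(r+2)/(3r)<\kappa<1$. We can therefore choose $\mu$ with

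$$\frac{1-\kappa}{3\kappa-1}<\mu<r\kappa-1.$$

Take $a_0>0$ small. Since $\delta=a$, we must show that $a_{k+1}Y_{k+1}^\mu\ge1$. This is clear if $a_kY_k^\mu\ge2$.

Otherwise $a<2Y^{-\mu}$. From (5.8) and $s=t^\kappa$ we get

$$s\le C\big(Y^{-r\kappa}+a^{2\kappa/(1-\kappa)}\big).$$

Our choice of $\mu$ makes both $r\kappa$ and $2\kappa\mu/(1-\kappa)$ larger than $1+\mu$. So $Y^{-r}+s=o(Y^{-1-\mu})$ as $Y_0\to\infty$. By (5.7) and (5.3),

$$\frac{a_{k+1}Y_{k+1}^\mu}{a_kY_k^\mu}\ge\big(1-o(1)\,tY^{-1-\mu}\big)\big(1+\tfrac12tY^{-1-\mu}\big)^\mu\ge1.$$

This proves (5.6) in all cases. □

Combining Theorems 4.1 and 5.1 gives the thresholds announced in Section 1.

**Theorem 5.2.** *Fix $\theta\in(0,1]$, $p>1$ and $\sigma,\rho,\gamma\in(0,1)$, and consider the NCPs with $F$ monotone and Lipschitz on $\Re^n$.*

(i) *Algorithm 3.1 succeeds on all strictly feasible problems if and only if $\gamma>\rho$.*

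(ii) *Suppose that $\gamma^{\min\{p,2\}}\ge\rho$. Then it succeeds on all feasible problems if and only if $\theta<1$ or $p\le2$. The necessity holds for arbitrary $\gamma$ and $\rho$.*

(iii) *If $\gamma^{3r}<\rho^{r+2}$, it fails on a solvable linear problem with a skew-symmetric $4\times4$ matrix.*

**Remark 5.1.** For $\rho=0.6$ and $\gamma=0.8$ we have $\gamma^2\ge\rho$, while $\gamma^{3p}<\rho^{p+2}$ for $p\ge7$. For such $p$, the algorithm with $\theta=1$ fails on Example 5.2. With any $\theta<1$, it approaches the solution set from every starting point. The reason is visible in (2.1): the term containing $\theta(1-\theta)$ gives the unit circle of $\eta$ positive curvature on the axes, where the $p$-norm circle is flat.

## 6. Conclusions

For monotone and globally Lipschitz mappings, the derivative free algorithm of [7] needs neither strong monotonicity nor a penalized merit function. Under strict feasibility, the exact requirement is $\gamma>\rho$. Under feasibility alone, suitable line search parameters exist exactly when $\theta<1$ or $p\le2$.

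Several questions remain open.

- For feasible problems with $r\le2$, we have not decided the range $\rho^{(r+2)/(3r)}\le\gamma<\rho^{1/r}$.
- For $r>2$ and $\gamma^{3r}\ge\rho^{r+2}$, we do not know whether the algorithm succeeds on all solvable problems.
- We have not proved a rate of convergence, nor convergence of the whole sequence when the solution is not unique.
- Our proofs concern the rule (3.1). They do not cover the nonmonotone variant used in the experiments of [7].
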